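# Which hospital signals can safely drive epidemic restrictions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restrictions are often tied to hospital occupancy, through a rule whose effect on transmission is poorly known. We ask which occupancy signals bring an epidemic to its target level under *every* rule that suppresses it above the target and lets it grow below. We use the heterogeneous SIR model of Galante, Ravazzi, Garetto and Leonardi, first with a constant susceptible pool. Under mild regularity assumptions, a signal has this property if and only if the density of the length of stay is nonincreasing. Otherwise some rule sustains waves forever when the infectious period is short enough. That rule can be taken monotone if the density vanishes at the origin.

We then study the policy that applies the stricter of a ward restriction and an intensive care unit (ICU) restriction. Unless its ICU branch is never used, it can be locally stable and still sustain waves, for large reproduction numbers and a steep increasing rule. Extrapolating ICU occupancy restores global stability, and we find the exact look-ahead needed to cover all rules. The corrected policy also tracks its equilibrium when the susceptible pool varies slowly.

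## I. Introduction

During the COVID-19 pandemic, many governments set restrictions according to the number of occupied beds. A policymaker who does so knows neither the reproduction number of the pathogen nor the true effect of each restriction. Moreover, an outbreak starts far from the intended operating point. A useful guarantee should therefore be global, and it should not depend on the shape of the response.

### A. Feedback and epidemic waves

Delayed reactions to an epidemic can generate waves. D'Onofrio and Manfredi [2] proved local stability for an exponentially fading memory of prevalence and found oscillations for a two-stage memory. Global stability was obtained under additional conditions in [3]. Models with a constant susceptible pool and other delays are studied by linearization and numerical methods in [4], [5], [6]. Capacity guarantees for specially designed controllers appear in [7], [8].

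### B. Control via hospital occupancy

Galante et al. [1] study the *HT control*, which applies the stricter of two restrictions, one driven by ward occupancy and one by ICU occupancy. They assume exponential stays and a constant susceptible pool. They prove that the equilibrium is locally stable at any gain if the ward branch is active there, and they derive a sizing condition on the two thresholds. Varying susceptibles are handled by an informal separation of time scales. Their paper closes by calling for controls that are robust to unknown parameters.

### C. Main contribution

We call a signal *safe* if the epidemic converges to its target for all transmission parameters and all admissible rules (Assumption 2). Admissible rules need not be monotone, and no bound is placed on their gain. With a constant susceptible pool we prove the following.

1. Among continuous stay densities that are positive on $(0,\infty)$ and have $O(u^{-3})$ tails, occupancy is safe exactly for the nonincreasing ones. In that case an explicit formula bounds the peak (Theorem 1).
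2. The sizing condition of [1] does not exclude waves. When the two branches have the same shape, HT control works for all reproduction numbers and all increasing rules exactly when its ICU branch is redundant (Theorem 2).
3. Let $1/\phi$ and $1/\tau$ be the mean ward and ICU stays, both exponential, and let $0<\ell<1/\tau$. The extrapolated ICU occupancy $T+\ell\dot T$ is safe exactly when
$$\ell\ge\ell^*:=\frac{\phi+\tau}{\phi^2+\phi\tau+\tau^2}.$$
It can then be combined with a ward rule (Theorem 3).

Theorem 4 justifies the separation of time scales for the corrected policy, provided the susceptible pool varies slowly.

The Lyapunov functional in Theorem 1 builds on two classical ideas. Its memory part is modeled on the functionals of Levin [9] and Levin and Nohel [10] for convex kernels. In their equations the feedback is linear in the remembered quantity. The part that handles the rule extends Popov's integral of the nonlinearity [11] to two variables, in the spirit of Angeli's counterclockwise systems [12]. To our knowledge, the characterizations above are new.

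### D. Outline of the paper

Sections II and III describe the model and the rules. Section IV treats a single occupancy signal, and Section V treats wards and ICUs together. Section VI lets the susceptible pool vary, and Section VII concludes.

## II. Base model

As in [1], the population has size $N$ and is divided into finitely many classes $j$. Class $j$ has contact rate $r_j>0$ and positive probabilities $p_j^{IH}$ and $p_j^{HT}$ of entering the ward and then the ICU. Let $Ns_j$ be its number of susceptibles. Restrictions divide transmission by $\rho\ge1$. With $\widetilde I=\sum_j r_jI_j$,

$$
\dot I_j=\frac{\sigma\, r_js_j}{\rho\,\mathbb E[r]}\widetilde I-\gamma I_j,\qquad
\dot H_j=\gamma p_j^{IH}I_j-\phi H_j,\qquad
\dot T_j=\phi p_j^{HT}H_j-\tau T_j. \tag{1}
$$

The uncontrolled reproduction number is $\mathcal R=\sigma\sum_jr_j^2s_j/(\gamma\mathbb E[r])$.

Until Section VI, the vector $s$ is constant and $\mathcal R>1$. Then (1) has an invariant three-dimensional subspace $\Sigma$, on which $I_j$, $H_j$ and $T_j$ are proportional across classes to $r_js_j$, $r_js_jp_j^{IH}$ and $r_js_jp_j^{IH}p_j^{HT}$. On $\Sigma$ we use the coordinates

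$$
I=\frac{\gamma}{\phi}\sum_jp_j^{IH}I_j,\qquad H=\sum_jH_j,\qquad T=\frac1\chi\sum_jT_j,\qquad
\chi=\frac{\phi}{\tau}\,\frac{\sum_jr_js_jp_j^{IH}p_j^{HT}}{\sum_jr_js_jp_j^{IH}} .
$$

The dynamics become

$$\dot I=\gamma\left(\mathcal R/\rho-1\right)I, \tag{2}$$

$$\dot H=\phi(I-H),\qquad \dot T=\tau(H-T). \tag{3}$$

Equation (2) is unchanged when $I$ is rescaled. To allow general stays, we scale $I$ to be the admission rate. Let $b$ be the density of the length of stay, $F(u)=\int_u^\infty b$ its survival function, and $m$ its mean. The occupancy is

$$Y(t)=\int_0^\infty F(u)I(t-u)\,du,\qquad\text{so that}\qquad \dot Y=I-b*I. \tag{4}$$

**Assumption 1.** The density $b$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$, and $b(u)=O(u^{-3})$ as $u\to\infty$.

Initial data have $I(0)>0$, together with a bounded nonnegative past in (4), or $H(0),T(0)\ge0$ in (3). An *outbreak* is a solution with no infections before time $0$, so that all occupancies and their averages start at $0$.

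## III. Epidemic control

The policymaker observes a signal $Y$ and may also use its moving average $Z$:

$$\rho=\varrho(Y,Z),\qquad \dot Z=\nu(Y-Z),\qquad \nu>0. \tag{5}$$

**Assumption 2 (Admissible rules).** The function $\varrho:\mathbb R^2\to[1,\infty)$ is Lipschitz and nonincreasing in its second argument. There is a target $y^*>0$ such that $\varrho(y,y)<\mathcal R$ for $0\le y<y^*$ and $\varrho(y,y)>\mathcal R$ for $y>y^*$. Moreover, $\liminf_{y\to\infty}\varrho(y,y)>\mathcal R$.

Thus, at a given occupancy, a rising trend never causes a relaxation. A *level rule* is one that ignores $Z$. A level rule that increases strictly from $1$ until it saturates at $\rho_{\max}$ is admissible for every $\mathcal R\in(1,\rho_{\max})$.

We write

$$G(y,z)=\gamma\Big(1-\frac{\mathcal R}{\varrho(y,z)}\Big),\qquad g(y)=G(y,y),\qquad \Phi(y)=\int_0^yg .$$

Then $\dot I=-G(Y,Z)I$ and $|G|\le\gamma\mathcal R$, so solutions exist for all time. On $[0,\infty)$, the function $\Phi$ has a strict minimum at $y^*$ and grows at least linearly at infinity.

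**Lemma 1 (Potential of a rule).** *Let*
$$U(y,z)=\Phi(z)+\int_z^yG(\eta,z)\,d\eta .$$
*Then $U(y,z)\ge\Phi(y)$. Along (5), $\frac{d}{dt}U(Y,Z)\le G(Y,Z)\dot Y$ almost everywhere.*

*Proof.* We have $U(y,z)-\Phi(y)=\int_z^y[G(\eta,z)-G(\eta,\eta)]\,d\eta$. This is nonnegative for either order of $y$ and $z$, because $G$ is nonincreasing in its second argument.

If $G$ is smooth, then $U_y=G$ and $U_z=\int_z^yG_z(\eta,z)\,d\eta$. Hence $U_z\cdot(y-z)\le0$, which gives the differential inequality. For Lipschitz $G$, mollify, which preserves the monotonicity, and pass to the limit in the integrated inequality. ∎

We also use the function

$$B(v,w)=v-w-w\log(v/w),\qquad B(v,0)=v .$$

It satisfies $B_v=1-w/v$ and $B_w=\log(w/v)$. Applying $\log x\le x-1$ with $x=\sqrt{v/w}$ gives

$$B(v,w)\ge(\sqrt v-\sqrt w)^2. \tag{6}$$

## IV. Control on hospitalizations

**Theorem 1 (Characterization of safe stays).** *Consider (2), (4) and (5) under Assumption 1.*

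*(a) Suppose that $b$ is nonincreasing. For all $\gamma,\nu>0$, all $\mathcal R>1$ and every admissible rule, every solution satisfies $Y\to y^*$, $I\to y^*/m$ and $\rho\to\mathcal R$. In an outbreak, at all times,*
$$\int_0^{Y(t)}\Big(1-\frac{\mathcal R}{\varrho(y,y)}\Big)dy\le\frac{I(0)}{\gamma}. \tag{7}$$

*(b) Suppose that $b$ is not nonincreasing. For every $\mathcal R>1$ and all sufficiently large $\gamma$, there is an admissible level rule under which every outbreak with $I(0)\le1$ satisfies*
$$\liminf_{t\to\infty} Y<y^*<\limsup_{t\to\infty} Y. \tag{8}$$
*If $b(0)=0$, the rule can be chosen nondecreasing.*

### A. Convergence and peak occupancy

*Proof of Theorem 1(a).* Write $b(u)=\beta((u,\infty))$, where $\beta$ is a nonzero measure without atoms. Define

$$\mathcal E(t)=\int_0^\infty b(u)B(I(t),I(t-u))\,du=\int\beta(dL)\int_{t-L}^tB(I(t),I(v))\,dv .$$

The inner integral on the right has derivative

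$$-G(Y,Z)\int_{t-L}^t\big(I(t)-I(v)\big)dv-B(I(t),I(t-L)).$$

Integrating against $\beta$ and using (4), we obtain

$$\dot{\mathcal E}=-G(Y,Z)\dot Y-\mathcal D,\qquad \mathcal D(t)=\int B(I(t),I(t-L))\,\beta(dL)\ge0 .$$

By Lemma 1, the functional $V=\mathcal E+U(Y,Z)$ satisfies $\dot V\le-\mathcal D$ and $V\ge\Phi(Y)$. Hence $Y$ is bounded and $\int_0^\infty\mathcal D<\infty$. In an outbreak $V(0)=I(0)$, which proves (7).

Since $|\dot I|\le\gamma\mathcal RI$, we have $Y(t)\ge F(1)e^{-\gamma\mathcal R}I(t)$ for $t\ge1$. Thus $I$ and $\dot I$ are bounded. Given $t_n\to\infty$, a subsequence of $I(t_n+\cdot)$ converges locally uniformly to a continuous function $J$.

By (6) and the integrability of $\mathcal D$, every $L$ in the support of $\beta$ is a period of $J$. This support is uncountable, so $J$ equals a constant $c$. Along the subsequence $Y$ and $Z$ tend to $mc$, and (2) yields $c\,g(mc)=0$.

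All limit points of $I$ therefore lie in $\{0,y^*/m\}$, and by continuity $I$ converges. If its limit were $0$, then $\dot I/I\to-g(0)>0$, a contradiction. ∎

**Remark 1 (Sizing the hospital).** For a vanishing seed, (7) says that a capacity $\widehat H$ is never exceeded if the harmonic mean of $\varrho(y,y)$ over $[0,\widehat H]$ is larger than $\mathcal R$. This test involves neither $\gamma$ nor $b$.

### B. Sustained waves

The idea is to make the epidemic fast compared with the hospital. Admissions then come in short surges, separated by intervals in which occupancy follows the curve $F$. A suitable rule keeps the surges apart forever.

Suppose that $Y\le2$ up to time $t$. Then every earlier unit interval contains at most $2/F(1)$ admissions. Recall that $b=O(u^{-3})$ and $F=O(u^{-2})$. Summing over unit intervals gives a constant $C_0$, depending only on $b$, with the following two properties.

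- We have $b*I\le C_0$ up to time $t$.
- If also $\int_{t-L}^tI\le L^{-2}$ for some $L\ge1$, then the residual occupancy $q(u)=\int_{-\infty}^tF(t+u-v)I(v)\,dv$ belongs to $Q_L$.

Here $Q_L$ is the set of functions $q:[0,\infty)\to[0,C_0/L]$ with Lipschitz constant at most $C_0/L^2$.

**Lemma 2 (Recurrent surges).** *Let $y^*\in(0,1)$. Let $\psi$ be Lipschitz, negative on $[0,y^*)$, positive on $(y^*,\infty)$ and constant on $[1,\infty)$, with $\int_0^{3/2}\psi>0$. Let $L\ge1$ satisfy $C_0/L<\min\{y^*,1/4\}$. For $q\in Q_L$, define $\bar y\in(y^*,3/2)$ and $y_q$ by*
$$\int_{q(0)}^{\bar y}\psi=0,\qquad y_q(u)=(\bar y-q(0))F(u)+q(u).$$
*Suppose that*
$$\int_0^t\psi(y_q(u))\,du>0\qquad\text{for all }q\in Q_L\text{ and }0<t\le L. \tag{9}$$
*Then, for large $\Gamma$, every outbreak of $\dot I=-\Gamma\psi(Y)I$ with $I(0)\le1$ satisfies (8).*

*Proof.* Call a time $t_0$ *quiet* if $Y\le2$ up to $t_0$, $I(t_0)\le1$ and $\int_{t_0-L}^{t_0}I\le L^{-2}$. Time $0$ is quiet, and $Y\le C_0/L<y^*$ at every quiet time. We show that each quiet time is followed by a surge and then by another quiet time. The terms $o(1)$ refer to $\Gamma\to\infty$ and are uniform over quiet times.

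*Growth.* While $Y\le(C_0/L+y^*)/2$, the relative growth rate of $I$ is at least $c_1\Gamma$, for a constant $c_1>0$. The admissions since $t_0$ are then at most $I(t)/(c_1\Gamma)$. Hence $I$ reaches $\Gamma^{1/2}$ at some time $t_1$, after only $o(1)$ new admissions. Let $q\in Q_L$ be the occupancy at times $t_1+u$ due to admissions before $t_0$. Then $Y(t_1)=q(0)+o(1)$.

*Surge.* While $I\ge\Gamma^{1/2}$ and $Y\le2$, we have $\dot Y=(1+o(1))I$, because $b*I\le C_0$. Therefore $Y$ increases at speed at least $\Gamma^{1/2}/2$, and $dI/dY=-\Gamma\psi(Y)(1+o(1))$. Integration gives

$$I/\Gamma=-\int_{q(0)}^Y\psi+o(1).$$

The function $I$ increases while $Y<y^*$. It therefore returns to $\Gamma^{1/2}$ at a time $t_2=t_1+o(1)$, with $Y(t_2)=\bar y+o(1)$. The admissions in $[t_1,t_2]$ total $\bar y-q(0)+o(1)$. Note that $\bar y-y^*$ is bounded below uniformly in $q$.

*Decline.* The restrictions of $Q_L$ to $[0,L]$ form a compact set, and $\psi(y_q(0))=\psi(\bar y)>0$. Hence the integral in (9) is at least $2c_2t$, for a uniform constant $c_2>0$.

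As long as $u\le L$ and $\int_{t_2}^{t_2+u}I\le\Gamma^{-1/4}$, we have $Y(t_2+u)=y_q(u)+o(1)$. Consequently

$$I(t_2+u)\le\Gamma^{1/2}e^{-c_2\Gamma u}.$$

The integral of this bound is at most $\Gamma^{-1/2}/c_2<\Gamma^{-1/4}$, so the estimate persists up to $u=L$. Throughout, $Y\le7/4+o(1)$. Thus $t_2+L$ is quiet, and induction gives (8). ∎

*Proof of Theorem 1(b).* It suffices to find $\psi$ and $L$ as in Lemma 2. Indeed, fix $\Gamma$ large. For all large $\gamma$, the rule $\varrho=\mathcal R/(1-\Gamma\psi/\gamma)$ is admissible and gives $\dot I=-\Gamma\psi(Y)I$.

*Case $b(0)=0$.* Take $L=\max\{1,32C_0\}$ and choose $u_0\in(0,1]$ such that $b\le1/(32L)$ on $[0,u_0]$. Set $K=4L/u_0$, $\delta=1/(8K)$ and $y^*=1/2$. Let $\psi$ be the nondecreasing piecewise linear function with

$$\psi=-1\ \text{ on }[0,\tfrac12-\delta],\qquad \psi(\tfrac12)=0,\qquad \psi=K\ \text{ on }[\tfrac12+\delta,\infty).$$

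Since $q(0)\le1/32$, the area of $|\psi|$ between $q(0)$ and $1/2$ exceeds $3/8$. Hence $\frac12+\frac3{8K}\le\bar y\le1$.

On $[0,u_0]$ the slope of $y_q$ is at most $1/(16L)$ in absolute value, so $y_q$ falls by at most $1/(4K)$. Thus $\psi(y_q)=K$ on this interval, which contributes $Ku_0=4L$ to (9). Afterwards $\psi\ge-1$, so (9) holds.

*Case $b(0)>0$.* Choose $0<u_1<u_2$ with $b(u_1)<b(u_2)$, and levels

$$0<y_0<F(u_2)<y^*<F(u_1)<1.$$

Take a Lipschitz function $\psi_0$ that is zero on $[0,y_0]$, negative on $(y_0,y^*)$, positive on $(y^*,\infty)$ and constant on $[1,\infty)$. Give its negative and positive parts unit area on $[0,1]$, and concentrate them near $F(u_2)$ and $F(u_1)$ respectively. Then

$$\int_0^\infty\psi_0(F(u))\,du=\int_{y_0}^1\frac{\psi_0(y)}{b(F^{-1}(y))}\,dy$$

is as close as we wish to $1/b(u_1)-1/b(u_2)$, so we may assume that it is positive. The function $t\mapsto\int_0^t\psi_0(F)$ starts with positive slope. It increases, then decreases, and is eventually a positive constant. It is therefore at least $c\min\{t,1\}$ for some $c>0$.

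Choose $u_3$ with $F(u_3)=y_0/2$, and let $C_0/L<y_0/2$. For $\psi_0$ we have $\bar y=1$ and $|y_q-F|\le C_0/L$. Both $\psi_0(y_q)$ and $\psi_0(F)$ vanish for $u\ge u_3$. Hence, for $L$ large enough,

$$\int_0^t\psi_0(y_q)\ge\tfrac c2\min\{t,1\}\qquad\text{for all }t>0\text{ and }q\in Q_L .$$

Fix such an $L$ and set $\psi(y)=\psi_0(y)+\epsilon(\min\{y,1\}-y^*)$. This function has the signs required by Lemma 2. As $\epsilon\to0$, we have $\psi\to\psi_0$ and $\bar y\to1$ uniformly. The averages $t^{-1}\int_0^t\psi(y_q)$ therefore converge uniformly on $(0,L]\times Q_L$ to limits that are at least $c/(2L)$. So (9) holds for small $\epsilon$. ∎

**Remark 2 (Standard stay distributions).** The proof of (a) does not need $b$ to be bounded at the origin. Gamma and Weibull stays are thus safe when their shape parameter is at most $1$. For larger shapes, and for all lognormal stays, $b(0)=0$ and even a monotone rule can sustain waves.

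## V. Control on hospitalizations and intensive therapy occupancy

### A. The stricter of two restrictions

We return to (2)–(3). Suppose that the two branches of the HT control have the same shape relative to their thresholds $H_{\max}$ and $T_{\max}$. The control then reads

$$\rho=\varrho\big(\max\{H,T/\kappa\}\big),\qquad \kappa=\frac{T_{\max}}{\chi H_{\max}}. \tag{10}$$

The sizing condition of [1] is $\kappa>1$.

**Theorem 2 (Exact sizing condition).** *Let $\kappa>1$ and $\omega=\min\{\gamma,\phi\}$.*

*(a) If $\kappa(\tau-\omega)\ge\tau$, then $T\le\kappa H$ throughout every outbreak. For every admissible level rule $\varrho$, every outbreak converges to the equilibrium.*

*(b) Otherwise there is $c>0$ with the following property. For all large $\mathcal R$, some admissible $\varrho$, smooth with positive derivative up to saturation, makes the equilibrium locally asymptotically stable. Yet every outbreak satisfies*
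$$\liminf H<y^*,\qquad \limsup H\ge c\mathcal Ry^*,\qquad\limsup T\ge c\mathcal Ry^* .$$

*Proof.* (a) We first show that $w=\dot H+\omega H\ge0$. If $\omega=\phi$, then $w=\phi I$. If $\omega=\gamma$, then $\dot I\ge-\gamma I$ gives $\dot w\ge-\phi w$, and $w(0)>0$.

It follows that $v=\kappa H-T$ satisfies

$$\dot v\ge-\tau v+\big(\kappa(\tau-\omega)-\tau\big)H\ge-\tau v .$$

So $v\ge0$ and $\rho=\varrho(H)$. Theorem 1(a) applies with an exponential stay.

(b) Choose $d\in(0,\gamma)$ such that $\omega_d=\min\{d,\phi\}$ satisfies $\kappa(\tau-\omega_d)<\tau$. Define the convolutions on $[0,t]$

$$h=\phi\,e^{-dt}*e^{-\phi t},\qquad k=\tau e^{-\tau t}*h .$$

Since $h(t-u)/h(t)\to e^{\omega_du}$, Fatou's lemma gives

$$\liminf_{t\to\infty}\frac{k(t)}{h(t)}\ge\int_0^\infty\tau e^{-(\tau-\omega_d)u}\,du>\kappa .$$

Hence there are constants $\theta\in(0,1)$, $t_*\ge1$ and $C$ such that

$$\kappa h(t)\le\theta^3k(t),\qquad e^{-dt}+e^{-\phi t}\le Ch(t)\qquad(t\ge t_*). \tag{11}$$

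Put $a=\gamma(\mathcal R/2-1)$, which we take large, and $\delta=a^{-2}$. Let $\varrho$ increase from $1$ to $2$ on $[0,1]$, and from $2$ to its saturation value $\gamma\mathcal R/(\gamma-d)$ on $[1,1+\delta]$. Then $y^*\in(1,1+\delta)$.

Near the equilibrium only the ward branch acts. The characteristic polynomial is $(\lambda+\tau)(\lambda^2+\phi\lambda+\phi K)$ with $K=y^*g'(y^*)>0$, so the equilibrium is locally asymptotically stable.

Write $M=\max\{H,T/\kappa\}$. The rate $\dot I/I$ is at least $a$ when $M\le1$, and equals $-d$ when $M\ge1+\delta$. It always lies in $[-d,2a+2\gamma]$. Call a state *open* if $H\le\theta$ and $T\le\kappa$. An outbreak starts in an open state. We show that every open state leads to a wave and then to another open state.

*Growth.* While $H<1$, the inequality $T\le\kappa$ persists. So $I$ grows at relative rate at least $a$, and $H\le\theta+\phi I/a$. Hence $H$ reaches $1$, and at that time $I\ge(1-\theta)a/\phi$.

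For the next $t_*+1$ time units we have $I\ge c'a$, with $c'>0$ independent of $a$. On this interval $\dot H\ge1$ whenever $H\le2$. Thus $H$ crosses $1+\delta$ within time $\delta$, and stays above that level for more than $t_*$ time units.

*Lockdown.* Restart the clock at this crossing, where $I=I_0\ge c'a$. Until $M$ returns to $1+\delta$,

$$I=I_0e^{-dt},\qquad H=I_0h(t)+(1+\delta)e^{-\phi t},\qquad T\ge I_0k(t).$$

At $t=t_*$, both $H$ and $T$ exceed a fixed positive multiple of $\mathcal R$. The return occurs at a finite time $t>t_*$. At that time $T\le\kappa(1+\delta)$, so (11) gives $I_0h(t)\le\theta^3(1+\delta)$. For large $a$ it follows that

$$H\le(1+2C/I_0)\,I_0h(t)\le\theta^2,\qquad I\le C .$$

*Release.* Over any further time of order $\delta$, we have $I\le2C$ and hence $H\le\theta$. Meanwhile $\dot T\le-\tau(\kappa-1)$ as long as $T\ge\kappa$. So $T$ reaches $\kappa$ within time $\kappa\delta/(\tau(\kappa-1))$, and the state is open again. ∎

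The reference scenario of [1] has $1/\gamma=8$ days and $1/\phi=1/\tau=16$ days. It falls under case (b) for every $\kappa$.

**Remark 3 (Waves at a realistic reproduction number).** Take these rates, $\mathcal R=6$ and $1<\kappa\le1.1$. Use the two-level rule with $\rho=12$ when $M>1$ and $\rho=1$ otherwise. In time units of 16 days, $\dot I/I$ equals $-1$ or $10$.

Suppose that a lockdown starts with $H=1$ and $I_0\ge5$. Then

$$H=(1+I_0t)e^{-t},\qquad T\ge(t+I_0t^2/2)e^{-t}\ge tH/2.$$

We have $H>1$ on $(0,2]$ and $T>1.1$ on $[2,3.3]$. At release, therefore, $H\le2/3$ and $I\le H/3.3<0.203$.

Afterwards $H\le I/11+\frac23(0.203/I)^{1/10}$ and $H\le I/11+\frac23$. These bounds keep $H$ below $1$ as long as $I\le5$. The next lockdown thus starts with $I_0>5$ again. The first lockdown of an outbreak has $I_0\ge11$. So the waves never stop, and each brings ward occupancy above $6/e>2.2$ times the threshold.

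### B. The look-ahead that restores stability

For $0<\ell<1/\tau$, consider the signal

$$Y=T+\ell\dot T=\ell\tau H+(1-\ell\tau)T. \tag{12}$$

It can be computed from ICU occupancy, admissions and discharges. Since $\dot T=(Y-T)/\ell$, the occupancy $T$ is a moving average of $Y$. We may therefore take $Z=T$ in (5).

**Theorem 3 (Exact look-ahead).** *Let $0<\ell<1/\tau$, and consider (2)–(3) with $\rho=\varrho(Y,T)$. The equilibrium is globally asymptotically stable for all $\gamma>0$, all $\mathcal R>1$ and all admissible rules if and only if*
$$\ell\ge\ell^*=\frac{\phi+\tau}{\phi^2+\phi\tau+\tau^2}.$$
*In that case every outbreak satisfies $\Phi(Y(t))\le\ell\phi\tau I(0)$ and $\sup T\le\sup Y$.*

*Proof.* Define $\alpha<1$ by $1-\alpha=(1-\ell\tau)/(\ell\phi)$, and set $a_1=\alpha\phi$ and $a_2=(1-\alpha)\tau>0$. From (3),

$$\dot Y=\ell\phi\tau\,[\,I-\alpha H-(1-\alpha)T\,]. \tag{13}$$

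The condition $\ell\ge\ell^*$ is equivalent to $a_1\ge a_2$.

*Sufficiency.* For use in Section VI, we allow an error in (2):

$$\dot I/I=-G(Y,T)+e(t),\qquad |e(t)|\le e_0e^{-ct},\qquad c>0 .$$

Since $a_1\ge a_2$, we have $\alpha>0$. Let

$$V=\ell\phi\tau\,[\alpha B(I,H)+(1-\alpha)B(I,T)]+U(Y,T).$$

For $t>0$, Lemma 1 and (13) give $\dot V\le e\dot Y-\ell\phi\tau\,\mathcal D$, where

$$
\begin{aligned}
\mathcal D&=a_1(I-H)\log\frac IH+a_2(H-T)\log\frac IT\\
&=(a_1-a_2)(I-H)\log\frac IH+a_2\big[B(H,I)+B(T,H)+B(I,T)\big]\ge0 .
\end{aligned}
$$

The function $\Phi$ grows at least linearly, and $B(I,H)\ge I/2-H$ by (6). Hence $I+H+T\le C(V+C)$ for some constant $C$. Since $|\dot Y|$ is at most a constant times $I+H+T$, Gronwall's inequality shows that the solution is bounded. It also gives

$$\int_0^\infty\mathcal D<\infty,\qquad V(t)\le V(0)+C'e_0, \tag{14}$$

where $C'$ is uniform when $V(0)$ and $e_0$ are bounded.

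By (6) and (14), every limit of time translates satisfies $I=H=T$, and is therefore constant by (3). As in Theorem 1, the constant is $0$ or $y^*$, the solution converges, and the limit $0$ is impossible. Stability follows from (14), because $V$ has a strict minimum at the equilibrium.

In an outbreak with $e=0$, we have $\Phi(Y)\le V(0)=\ell\phi\tau I(0)$. Finally $\sup T\le\sup Y$, since $T$ is an average of $Y$ that starts at $0$.

*Necessity.* Suppose first that $1/(\phi+\tau)\le\ell<\ell^*$, so that $0\le\alpha<1$. Let $b_1(u)=\phi e^{-\phi u}$, and let $b_2$ be the density of the sum of independent exponential times with rates $\phi$ and $\tau$. By (13), an outbreak satisfies (4) with admission rate $\ell\phi\tau I$ and stay density

$$b=\alpha b_1+(1-\alpha)b_2 .$$

This density satisfies Assumption 1, and $b'(0)=\phi(a_2-a_1)>0$. Theorem 1(b) provides a rule with sustained waves.

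Suppose now that $\ell<1/(\phi+\tau)$. A smooth level rule with $K=y^*g'(y^*)>0$ has characteristic polynomial

$$\lambda(\lambda+\phi)(\lambda+\tau)+K\phi\tau(1+\ell\lambda).$$

By the Routh–Hurwitz criterion, the equilibrium is unstable when $K(1-\ell(\phi+\tau))>\phi+\tau$. ∎

**Remark 4 (What linearization misses).** For $1/(\phi+\tau)\le\ell<\ell^*$, the last polynomial is stable for every $K>0$. In this range a first-order analysis finds stability at all gains, although the signal is unsafe.

Theorem 3 suggests the following policy. Let $\rho_H$ and $\rho_T$ be Lipschitz functions that increase strictly from $\rho_H(0)=\rho_T(0)=1$ until they saturate at $\rho_{\max}$.

**Look-ahead HT Control.** Fix $\ell\in[\ell^*,1/\tau)$ and apply

$$\rho=\max\Big\{\rho_H\Big(\sum_jH_j\Big),\ \rho_T\Big(\sum_j(T_j+\ell\dot T_j)\Big)\Big\}. \tag{15}$$

On $\Sigma$, this is the rule

$$\varrho(y,z)=\max\Big\{\rho_H\Big(z+\frac{y-z}{\ell\tau}\Big),\ \rho_T(\chi y)\Big\},$$

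with $\rho_H$ and $\rho_T$ extended by $1$ to negative arguments. It is nonincreasing in $z$ because $\ell\tau<1$. Hence it is admissible, and globally stabilizing, for every $\mathcal R\in(1,\rho_{\max})$. No condition on the two thresholds is needed.

In the reference scenario of [1], $\ell^*=32/3\approx10.7$ days. That scenario uses linear rules with $\mathcal R=6$, $\rho_{\max}=15$, $H_{\max}=40{,}000$, $T_{\max}=20{,}000$ and $\chi=0.331$. The positive zero of $\Phi$ is then

$$10\Big(\frac{\log15}{14}-\frac1{15}\Big)H_{\max}<1.27\,H_{\max}.$$

For a small enough seed, Theorem 3 therefore keeps ICU occupancy below $17{,}000$, against $20{,}000$ available beds.

## VI. Control in a comprehensive scenario

We now let the susceptible fractions $s(t)$ in (1) vary, for instance through infection, vaccination or loss of immunity. Let $X=(I_j,H_j,T_j)_j$. Let $X^*(s)$ be the nonzero equilibrium of (1) and (15) for fixed $s$; it depends continuously on $s$. The next result follows the freezing argument of singular perturbation theory [13], which needs the global stability supplied by Theorem 3.

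**Theorem 4 (Separation of time scales).** *Let $\mathcal S$ be a compact set of susceptible vectors on which $1<\mathcal R(s)<\rho_{\max}$. Let $\mathcal X$ be a compact set of nonnegative states with $\widetilde I>0$. For every $\eta>0$ there are $\epsilon,t_\eta>0$ and $C<\infty$ with the following property. Suppose that $X(0)\in\mathcal X$, and that $s(t)\in\mathcal S$ and $|\dot s|\le\epsilon$ on $[0,t_{\max})$, where $t_{\max}\le\infty$. Under the control (15), $|X|\le C$ on this interval, and*
$$|X(t)-X^*(s(t))|\le\eta\qquad\text{for }t_\eta\le t<t_{\max}.$$

*Proof.* First fix $s\in\mathcal S$. Let $I$ be the multiple of $\widetilde I$ that agrees on $\Sigma$ with the coordinate of Section II. It satisfies (2) exactly. Let $(H,T)$ solve (3), starting from $\sum_jH_j(0)$ and $\sum_jT_j(0)/\chi$.

Let $\Delta$ be the difference between $X$ and the point of $\Sigma$ with coordinates $(I,H,T)$. By (1), $\Delta$ solves a triangular linear system with diagonal entries $-\gamma$, $-\phi$ and $-\tau$, which does not involve $\rho$. So $\Delta$ decays exponentially.

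Since (15) is Lipschitz, the proof of Theorem 3 applies with $e_0=O(|\Delta(0)|)$. Thus $X^*(s)$ attracts every nonnegative state with $\widetilde I>0$. By (14) and the joint continuity of $V$ in $s$ and the state, it is stable uniformly in $s\in\mathcal S$. Continuous dependence and a finite cover then make the attraction uniform over $\mathcal S$ and over compact sets of initial states.

We may assume that $\eta$ is small. Enlarge $\mathcal X$ to include all nonnegative states within $\eta$ of $X^*(\mathcal S)$. Choose $t_\eta$ so that every solution with fixed $s\in\mathcal S$, started in $\mathcal X$, is within $\eta/3$ of its equilibrium from time $t_\eta$ on.

Suppose that $X(t_0)\in\mathcal X$. For small $\epsilon$, on $[t_0,t_0+2t_\eta]$ the true solution stays within $\eta/3$ of the solution with $s$ fixed at $s(t_0)$. On the same interval $X^*(s(t))$ moves by at most $\eta/3$. Induction over $t_0=0,t_\eta,2t_\eta,\dots$ proves both claims. ∎

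This result determines the effect of vaccination priority on restrictions in a limiting regime. Consider permanent immunity and a fully effective one-dose vaccine. Doses go to susceptibles at rate $N/\mathcal T_v$, following a fixed order $\pi$ of the classes. Let $\mathcal R_\pi(x)$ be the reproduction number after a fraction $x$ of a fully susceptible population has been vaccinated in this order.

**Corollary 1 (Vaccination under feedback).** *Fix the control (15) and the initial state $X(0)$, with $\widetilde I(0)>0$ and everyone else susceptible. Assume that $\mathcal R_\pi(0)<\rho_{\max}$, and let $\mathcal T_v\to\infty$ and $N/\mathcal T_v\to\infty$. If $x>0$ and $\mathcal R_\pi(x)>1$, then at time $x\mathcal T_v$ both*
$$\rho\qquad\text{and}\qquad\max\Big\{\rho_H\Big(\sum_jH_j\Big),\rho_T\Big(\sum_jT_j\Big)\Big\}$$
*converge to $\mathcal R_\pi(x)$. Vaccinating in decreasing order of $r_j$ minimizes $\mathcal R_\pi(x)$ for all $x$ simultaneously.*

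*Proof.* Let $\mathcal S$ be a small compact neighborhood of the path that $s$ would follow, up to coverage $x$, without infections. While $|X|\le C$, infections occur at rate $O(1)$. Hence $|\dot s|=O(1/\mathcal T_v+1/N)$, and only $O(\mathcal T_v)=o(N)$ people are infected.

The hypotheses of Theorem 4 therefore persist up to time $x\mathcal T_v$, for any given $\eta$. At $X^*(s)$, both displayed quantities equal $\mathcal R(s)$. The last claim holds because a dose given to class $j$ lowers $\mathcal R$ in proportion to $r_j^2$. ∎

In this regime the Most Social First policy of [1] minimizes both the restrictions and the binding hospital load, however contacts and fragility are correlated. The corollary makes no claim about deaths, which also depend on who occupies the beds.

## VII. Conclusions

In this model, the shape of the stay distribution decides whether occupancy feedback works for every rule. A nonincreasing density gives global convergence and an explicit peak bound. Any other density satisfying Assumption 1 allows permanent waves for some pathogen and some rule. The same criterion gives the exact look-ahead for ICU occupancy, and that look-ahead repairs the HT control.

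The positive results assume no latent period and no reporting delay. The general counterexamples use a short infectious period or a large reproduction number. When $b(0)>0$, the counterexample in Theorem 1 uses a rule that is not monotone. The exact class of stays that are safe for monotone rules alone, and the corresponding smallest look-ahead, remain open.
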